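\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Si}{Si}
\DeclareMathOperator{\Cin}{Cin}
\DeclareMathOperator{\re}{Re}

\title{The Spectral Density and the Exact Range of Validity\\ of the Dagum Family of Covariance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dagum function $1-(r^\delta/(1+r^\delta))^\lambda$ is used as an isotropic covariance model. Faouzi, Porcu, Kondrashuk and Malyarenko stated a Fox--Wright formula for its spectral density when $\delta<2$ and $\delta\lambda<2$. We give a convergent expansion of the Fourier transform for all positive parameters, and we determine when the transform is nonnegative.

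In each dimension $d\le\infty$, positive definiteness is equivalent to $\delta\lambda\le\alpha_d(\delta)$, where $\alpha_d$ is a continuous curve characterized implicitly by a tangency condition. For $d=\infty$ and $2<\delta<4$, the range left open by Berg, Mateu and Porcu, the critical $\lambda$ is the unique value at which the first positive zero of an explicit Mittag-Leffler type function is multiple, and it is real analytic in $\delta$. This gives the full range of complete monotonicity of the family.

Arbitrarily large $\delta$ are permissible, with $\lambda$ small enough, if and only if $d\le3$. We find the sharp asymptotics of $\alpha_d$ as $\delta\downarrow2$ for every $d$, as $\delta\uparrow4$ for $d=\infty$, and as $\delta\to\infty$ for $d\le3$. We also show that $\alpha_2$ and $\alpha_3$ are not analytic on any half-line.
\end{abstract}

\section{Introduction}

A radial function is the covariance of a stationary Gaussian field on $\R^d$ precisely when it is positive definite. Schoenberg \cite{Sch} described these functions, both in a fixed dimension and in all dimensions at once. For a parametric model, the first question is which parameters meet his conditions. The answer is known, for instance, for the generalized Cauchy family \cite{GS}.

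The Dagum family,
\begin{equation}\label{dagum}
\D_{\lambda,\delta}(r)=1-\Big(\frac{r^\delta}{1+r^\delta}\Big)^{\lambda},\qquad r\ge0,\quad \delta,\lambda>0,
\end{equation}
shares with the Cauchy family the ability to model roughness and long memory separately \cite{MPN}, but only partial answers are available for it. Porcu, Mateu, Zini and Pini \cite{PMZP} gave a sufficient condition in $\R^3$, which requires $\delta<7$. Berg, Mateu and Porcu \cite{BMP} studied complete monotonicity, which governs validity in all dimensions. They obtained necessary conditions and sufficient conditions, and left the exact range open. Their problem is a case of the nonnegativity problem for three-parameter Mittag-Leffler functions. Wang's results on that problem \cite{Wang}, which build on \cite{KSW,PS,Pskhu}, narrow the gap but do not close it.

The spectral density was studied by Faouzi, Porcu, Kondrashuk and Malyarenko \cite{FPKM}. Their main result writes it as a sum of two Fox--Wright functions when $\delta<2$ and $\delta\lambda<2$. That range lies inside the region where validity was already known, so the formula does not reach the undecided parameters. It also breaks down at some parameters within the range, for example at $\delta=1$.

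This paper removes those restrictions and finds the exact range on which the Fourier transform is a spectral density. Theorem \ref{t1} gives the transform for all parameters. Theorem \ref{t2} describes the permissible region in every dimension. Theorem \ref{t3}, the central result, identifies its boundary for $d=\infty$ and thereby solves the problem of \cite{BMP}. The main step is to prove that, if the Gaussian mixing density touches zero before ever changing sign, then it is positive from that point on. Theorem \ref{t4} gives sharp asymptotics of the boundary.

Section \ref{s2} fixes notation and records the earlier conditions. Section \ref{s3} states the results and Section \ref{s4} discusses them. All proofs are in the Appendix.

\section{Background Material}\label{s2}

\subsection{Positive Definite Radial Functions}

Let $\Phi_d$ be the class of continuous $\phi:[0,\infty)\to\R$ with $\phi(0)=1$ such that $\phi(\|\cdot\|)$ is positive definite on $\R^d$, and put $\Phi_\infty=\bigcap_d\Phi_d$. These classes decrease with $d$, and each contains the continuous pointwise limits of its members. We write
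\[
\widehat\phi(z)=(2\pi)^{-d}\int_{\R^d}e^{-i\boldsymbol z\cdot\boldsymbol r}\phi(\|\boldsymbol r\|)\dd\boldsymbol r,\qquad z=\|\boldsymbol z\|,
\]
in the sense of tempered distributions. By Bochner's theorem, a bounded continuous $\phi$ with $\phi(0)=1$ belongs to $\Phi_d$ if and only if $\widehat\phi\ge0$. By \cite{Sch}, it belongs to $\Phi_\infty$ if and only if $\phi(\sqrt{\cdot})$ is completely monotonic, that is, the Laplace transform of a positive measure.

\subsection{The Dagum Family}

Throughout, we put
\[
\alpha=\delta\lambda,\qquad \beta=\delta/2 .
\]
We have $1-\D_{\lambda,\delta}(r)\sim r^\alpha$ at the origin and $\D_{\lambda,\delta}(r)\sim\lambda r^{-\delta}$ at infinity. Thus $\alpha$ controls the roughness of the field and $\delta$ the decay of its correlations. We call $(\alpha,\delta)\in(0,\infty)^2$ \emph{permissible} in dimension $d\le\infty$ if $\D_{\lambda,\delta}\in\Phi_d$. Note that $\D_{\lambda,\delta}\in\Phi_\infty$ if and only if $\D_{\lambda,\beta}$ is completely monotonic.

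For $d=3$, the sufficient condition of \cite{PMZP}, as quoted in \cite{FPKM}, is $\delta<(7-\lambda)/(1+5\lambda)$. For $d=\infty$, \cite[Theorem 9]{BMP} shows that $\alpha\le2$, $\delta\le4$ is necessary, that $\alpha\le2$, $\delta\le2$ is sufficient, and that $\alpha=2$ forces $\delta\le2$. It gives a further sufficient condition when $2<\delta<2\beta_*$, where $\beta_*\approx1.74$. For $2<\delta\le4$, \cite[Corollary 1.4]{Wang} implies that $\alpha\le(4-\delta)/3$ is sufficient and that $\alpha\le2+\delta-2f(\delta/2)$ is necessary. Here $f$ is the boundary of the nonnegativity region of the two-parameter Mittag-Leffler function \cite{PS}. The range between these two bounds is listed as open in \cite[Remark 1.3]{Wang}.

\subsection{Special Functions}

Define
\[
m_{\alpha,\delta}(s)=\Gamma\Big(\frac{\alpha+s}{\delta}\Big)\Gamma\Big(1-\frac s\delta\Big),\qquad
\chi_d(s)=2^{-s}\,\Gamma\Big(\frac{d-s}2\Big),\qquad \chi_\infty(s)=1,
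\]
and, for $d\le\infty$ and $-\alpha<c<\min(\delta,d)$,
\begin{equation}\label{H}
M_d(s;\alpha,\delta)=\frac{m_{\alpha,\delta}(s)\chi_d(s)}{\Gamma(1+s/2)},\qquad
H_d(x;\alpha,\delta)=\frac1{2\pi i}\int_{\re s=c}M_d(s;\alpha,\delta)\,x^s\dd s,\quad x>0 .
\end{equation}
The parameters of $H_d$ range over $\mathcal P_d=[0,\infty)\times(0,\infty)$ if $d<\infty$, and over $\mathcal P_\infty=[0,\infty)\times(0,4)$ if $d=\infty$. We omit them when they are clear.

By Stirling's formula, $|M_d(c+iy)|$ is of the order of a power of $|y|$ times $e^{-\pi|y|/\delta}$ if $d<\infty$, and times $e^{-\pi|y|(1/\delta-1/4)}$ if $d=\infty$. On $\mathcal P_d$ the decay is therefore exponential, and it remains so, locally uniformly, under small complex perturbations of the parameters. This justifies the contour shifts below and shows that $H_d$ is real analytic in $(x,\alpha,\delta)$. Moreover, $H_d(x)=O(x^c)$ for each admissible $c$, and $\int_0^\infty H_d(x)x^{-s-1}\dd x=M_d(s)$ on the corresponding strip.

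We also use the function
\begin{equation}\label{g}
g(t)=g(t;\beta,\lambda)=\sum_{n=0}^\infty\frac{(-1)^n(\lambda+1)_n}{n!}\,\frac{t^{\beta(n+1)}}{\Gamma(\beta(n+1)+1)}
=t^\beta E^{\lambda+1}_{\beta,\beta+1}(-t^\beta),
\end{equation}
where $(\cdot)_n$ is the rising factorial and $E$ is the three-parameter Mittag-Leffler function. It is real analytic in $t>0$, $\beta>0$, $\lambda\in\R$. Finally,
\[
\Si(x)=\int_0^x\frac{\sin t}{t}\dd t,\qquad \Cin(x)=\int_0^x\frac{1-\cos t}{t}\dd t .
\]

\section{Theoretical Results}\label{s3}

\subsection{The Fourier Transform for All Parameters}

Let $\Sigma_1=\{n\delta:n\ge1\}$, $\Sigma_2=\{d+2k:k\ge0\}$, $\Sigma=\Sigma_1\cup\Sigma_2$, and
\[
Q_z(s)=\frac{\Gamma(\lambda+s/\delta)\,(z/2)^s}{\Gamma(s/\delta)\,\Gamma(1+s/2)\,\Gamma(1+(s-d)/2)} .
\]
For $s\in\Sigma$, set
\[
T_s(z)=\begin{cases}
\dfrac{(-1)^{n-1}\Gamma(\lambda+n)\Gamma((d-s)/2)}{n!\,\Gamma(s/2)}\Big(\dfrac z2\Big)^s, & s=n\delta\notin\Sigma_2,\\[3mm]
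\dfrac{(-1)^{k}\Gamma(\lambda+s/\delta)\Gamma(1-s/\delta)}{k!\,\Gamma(1+s/2)}\Big(\dfrac z2\Big)^s, & s=d+2k\notin\Sigma_1,\\[3mm]
(-1)^{n+k}\,\delta\,Q_z'(s), & s=n\delta=d+2k .
\end{cases}
\]

\begin{theorem}\label{t1}
Let $d<\infty$ and $\delta,\lambda>0$. Then $\widehat\D_{\lambda,\delta}$ is the locally integrable function
\begin{equation}\label{FT}
\widehat\D_{\lambda,\delta}(z)=\frac{H_d(z;\alpha,\delta)}{2\pi^{d/2}\Gamma(\lambda)z^d}.
\end{equation}
For each $\varepsilon>0$ there is $C=C(d,\delta,\lambda,\varepsilon)$ such that, for all $z>0$ and all real $N\ge d$ at distance at least $\varepsilon$ from $\Sigma$,
\begin{equation}\label{series}
\Big|\pi^{d/2}\Gamma(\lambda)z^d\,\widehat\D_{\lambda,\delta}(z)-\sum_{s\in\Sigma,\ s<N}T_s(z)\Big|
\le\frac{CN^\lambda(z/2)^N}{\Gamma(1+N/2)\,\Gamma(1+(N-d)/2)} .
\end{equation}
\end{theorem}

For small $\varepsilon$ there are arbitrarily large such $N$, and along them the sums converge for every $z$. If $\Sigma_1\cap\Sigma_2=\emptyset$, the terms indexed by $\Sigma_1$ and by $\Sigma_2$ form the two Fox--Wright series of \cite[Section 3.2]{FPKM}. Otherwise those series contain infinite terms, and the logarithmic terms $Q_z'(s)$ replace them.

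The joint truncation in \eqref{series} is needed. By Baire's theorem, there is a dense set of irrational $\delta$ for which $\operatorname{dist}(n\delta,\Sigma_2)<e^{-n^2}$ for infinitely many $n$. Along these $n$,
\[
|T_{n\delta}(z)|=\frac{\pi\delta\,|Q_z(n\delta)|}{2|\sin(\pi(n\delta-d)/2)|}\ge e^{n^2-O(n\log n)},
\]
so the first Fox--Wright series diverges for every $z>0$. The Mellin--Barnes approach is that of \cite{FPKM}. Logarithmic terms and this dependence on the arithmetic of the exponent are known for Linnik densities \cite{HKO,LT}, and our residue calculation follows the same pattern.

\subsection{The Permissible Region}

We next determine when \eqref{FT} is a spectral density.

\begin{theorem}\label{t2}
For each $d\in\{1,2,\dots,\infty\}$ there is a continuous function $\alpha_d:(0,\infty)\to[0,2]$ such that, for all $\delta,\lambda>0$,
\begin{equation}\label{iff}
\D_{\lambda,\delta}\in\Phi_d\quad\Longleftrightarrow\quad\delta\lambda\le\alpha_d(\delta).
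\end{equation}
\begin{enumerate}
\item There is $\delta_d\in(2,\infty]$ such that $\alpha_d$ equals $2$ on $(0,2]$, is positive and strictly decreasing on $[2,\delta_d)$, and vanishes on $[\delta_d,\infty)$.
\item For $2<\delta<\delta_d$, the number $\alpha_d(\delta)$ is the only $\alpha>0$ for which $H_d(\cdot;\alpha,\delta)$ is nonnegative and has a zero in $(0,\infty)$.
\item We have $\delta_1=\delta_2=\delta_3=\infty$, and $4<\delta_d<\infty$ for $4\le d<\infty$. The sequence $\delta_d$ is nonincreasing and tends to $\delta_\infty=4$.
\end{enumerate}
\end{theorem}

The value $\delta_\infty=4$ also follows from the results of \cite{BMP,Wang} quoted above. The condition in part 2 involves the sign of $H_d$ on the whole half-line. For $d=\infty$, it reduces to a pair of equations at the first zero.

\begin{theorem}\label{t3}
Let $2<\delta<4$ and $\beta=\delta/2$.
\begin{enumerate}
\item There is exactly one pair $(\tau,\lambda)=(\tau(\delta),\lambda_*(\delta))\in(0,\infty)^2$ such that
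\begin{equation}\label{touch}
g(\tau;\beta,\lambda)=g'(\tau;\beta,\lambda)=0\quad\text{and $\tau$ is the smallest positive zero of }g(\cdot;\beta,\lambda).
\end{equation}
For this pair, $\tau$ is the only positive zero of $g$, and $g''(\tau)>0$.
\item $\D_{\lambda,\delta}\in\Phi_\infty$ if and only if $\lambda\le\lambda_*(\delta)$. That is, $\alpha_\infty(\delta)=\delta\lambda_*(\delta)$.
\item The functions $\tau$ and $\lambda_*$ are real analytic on $(2,4)$. They continue analytically through $\delta=4$, with $\tau(4)=2\pi$ and $\lambda_*(4)=0$. As $\delta\uparrow4$,
\[
\alpha_\infty(\delta)=\frac{\pi\Si(2\pi)}{\int_0^{2\pi}(1-\cos t)^2\,t^{-1}\dd t}\,(4-\delta)+O\big((4-\delta)^2\big).
\]
\end{enumerate}
\end{theorem}

The constant in part 3 is approximately $1.343$, compared with $1/3$ in the sufficient condition from \cite{Wang}. Replacing $\delta$ by $2\delta$ in Theorems \ref{t2} and \ref{t3} answers the question of \cite{BMP}.

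\begin{corollary}
$\D_{\lambda,\delta}$ is completely monotonic if and only if either $\delta\le1$ and $\delta\lambda\le1$, or $1<\delta<2$ and $\lambda\le\lambda_*(2\delta)$.
\end{corollary}

\subsection{Asymptotic Properties of the Critical Curve}

\begin{theorem}\label{t4}
\leavevmode
\begin{enumerate}
\item As $\varepsilon\downarrow0$,
\[
2-\alpha_d(2+\varepsilon)\sim\frac{4(d+2)\,\varepsilon}{\log^2\varepsilon}\quad(d<\infty\text{ fixed}),\qquad
2-\alpha_\infty(2+\varepsilon)\sim\frac{2\varepsilon}{|\log\varepsilon|}.
\]
\item As $\delta\to\infty$,
\[
\alpha_1(\delta)-1\sim\frac{2\pi^4}{3\Cin(2\pi)\,\delta^2},\qquad
\alpha_2(\delta)-\frac12\sim\frac{\log\big(\sqrt\pi\,\Gamma(\frac54)/\Gamma(\frac34)\big)}{\log\delta},\qquad
\alpha_3(\delta)\sim\frac{\log(\pi/2)}{\log\delta}.
\]
\item Neither $\alpha_2$ nor $\alpha_3$ is real analytic on any half-line $(a,\infty)$.
\end{enumerate}
\end{theorem}

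In particular, a fixed $\alpha>0$ is permissible in $\R^d$ for every $\delta$ if and only if $\alpha\le(3-d)/2$. Part 3 shows that the analyticity in Theorem \ref{t3} fails in dimensions two and three.

\section{Conclusion}\label{s4}

The Fourier transform of the Dagum function is now available for all parameters, and it is nonnegative exactly when $\delta\lambda\le\alpha_d(\delta)$. For $\delta\le2$, roughness and decay can be chosen independently. Beyond that value, faster decay lowers the largest permissible $\alpha$, and from dimension four on the decay exponent is bounded.

The curves $\alpha_d$ are given implicitly, and we do not claim an elementary formula for them. For $d=\infty$ the description is of the same kind as the solution of the Askey--Szeg\H{o} problem on Bessel integrals \cite{Makai74}, where the threshold is also the root of a transcendental equation. For finite $d$ the characterization is the weaker one in Theorem \ref{t2}. We have not computed $\delta_d$ for $4\le d<\infty$, and we do not know whether $\alpha_1$ is analytic on $(2,\infty)$.

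\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{t1}]
We have
\begin{equation}\label{der}
-\D_{\lambda,\delta}'(r)=\alpha r^{\alpha-1}(1+r^\delta)^{-1-\lambda}.
\end{equation}
Integration by parts and the beta integral give $\int_0^\infty\D_{\lambda,\delta}(r)r^{s-1}\dd r=m_{\alpha,\delta}(s)/(s\Gamma(\lambda))$ for $0<\re s<\delta$. Hence, for $0<c<\min(1,\delta)$,
\begin{equation}\label{inv}
\Gamma(\lambda)\D_{\lambda,\delta}(r)=\frac1{2\pi i}\int_{\re s=c}\frac{m_{\alpha,\delta}(s)}{s}\,r^{-s}\dd s .
\end{equation}
For $0<\re s<d$, the Fourier transform of $\|\boldsymbol r\|^{-s}$ is $\pi^{-d/2}\chi_d(s)z^{s-d}/\Gamma(s/2)$. Both $r^{-c}$ and $z^{c-d}$ are locally integrable on $\R^d$. We may therefore pair \eqref{inv} with the Fourier transform of a Schwartz function and apply Fubini's theorem, which gives \eqref{FT}.

By the reflection formula,
\[
M_d(s)z^s=\frac{\pi^2Q_z(s)}{\sin(\pi s/\delta)\,\sin(\pi(d-s)/2)} .
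\]
The poles to the right of the contour are the points of $\Sigma$, and the residue at $s\in\Sigma$ is $-2T_s(z)$. At a simple pole this follows from the residues of $\Gamma$. At $s_0=n\delta=d+2k$ it follows because the denominator above equals
\[
-(-1)^{n+k}\frac{\pi^2}{2\delta}(s-s_0)^2\big(1+O((s-s_0)^2)\big).
\]
Move the contour to $s=N+iy$. On this line $|\Gamma(\lambda+s/\delta)/\Gamma(s/\delta)|\le C|s|^\lambda$. We also have $|\sin(u+iv)|\ge|\sin u|\cosh v$ and, by \cite[(5.6.7)]{DLMF},
\begin{equation}\label{gam}
|\Gamma(u+iv)|\ge\Gamma(u)(\cosh\pi v)^{-1/2},\qquad u\ge1/2 .
\end{equation}
Therefore
\[
|M_d(s)z^s|\le\frac{C(N+|y|)^\lambda(z/2)^N}{\cosh(\pi y/\delta)\,\Gamma(1+N/2)\,\Gamma(1+(N-d)/2)} .
\]
Integrating in $y$ proves \eqref{series}.
\end{proof}

Theorem \ref{t2} needs three lemmas. The first uses multiplication by beta and stable variables, a standard device for moments of Gamma type; compare \cite{KSW,Wang}. Inequalities such as $H_d>0$ are meant on all of $(0,\infty)$.

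\begin{lemma}\label{comp}
Let $(\alpha,\delta)\in\mathcal P_d$ and $H_d(\cdot;\alpha,\delta)\ge0$. If $0\le\alpha'\le\alpha$, $0<\delta'\le\delta$ and $(\alpha',\delta')\ne(\alpha,\delta)$, then $H_d(\cdot;\alpha',\delta')>0$. Moreover, $H_\infty(\cdot;0,\delta)>0$ for all $\delta<4$, and $H_d(\cdot;0,4)>0$ for all $d<\infty$.
\end{lemma}

\begin{proof}
Work on a line $\re s=c$ with $c>0$ small. Call a function of $s$ a \emph{multiplier} if it is an absolutely convergent integral $\int_0^\infty w^s\rho(w)\dd w$, where $\rho\ge0$ is not almost everywhere zero. Let $h\ge0$ be real analytic, $O(x^c)$ and not identically zero, with absolutely convergent Mellin transform $\int_0^\infty h(x)x^{-s-1}\dd x$. Then $\int_0^\infty h(xw)\rho(w)\dd w$ is continuous and strictly positive, and its Mellin transform is that of $h$ times the multiplier. By uniqueness of Mellin transforms, it suffices to show that the relevant ratios of the functions $M_d$ are multipliers.

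We change one parameter at a time. If $b=(\alpha-\alpha')/\delta>0$, then
\[
\frac{m_{\alpha',\delta}(s)}{m_{\alpha,\delta}(s)}=\frac1{\Gamma(b)}\int_0^1u^{(\alpha'+s)/\delta-1}(1-u)^{b-1}\dd u .
\]
If $\delta'<\delta$, let $S$ be positive stable with index $\delta'/\delta$. It has a density, and $\E S^{-p}=\Gamma(1+p\delta/\delta')/\Gamma(1+p)$ for $\re p>-\delta'/\delta$. Thus
\[
\frac{m_{\alpha,\delta'}(s)}{m_{\alpha,\delta}(s)}=\frac{\delta'}{\delta}\,\E\big[S^{-(\alpha+s)/\delta}\big]\,\E\big[S^{s/\delta}\big].
\]
Both ratios are multipliers, which proves the first claim. For the other two, take $h(x)=4(1-\cos x^2)$. Its Mellin transform is $\pi/(\Gamma(1+s/2)\sin(\pi s/4))=M_\infty(s;0,4)$. Apply the multipliers $m_{0,\delta}/m_{0,4}$ and $\chi_d$.
\end{proof}

\begin{lemma}\label{open}
Each $(\alpha_0,\delta_0)\in\mathcal P_d$ has a neighbourhood in $\mathcal P_d$ on which $H_d(x)>0$ for all $x$ in a fixed interval $(0,x_0]$. The set $\{(\alpha,\delta)\in\mathcal P_d:\alpha<2,\ H_d>0\}$ is open in $\mathcal P_d$.
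\end{lemma}

\begin{proof}
All estimates below are uniform near $(\alpha_0,\delta_0)$. Note that $M_d>0$ on $(0,\min(\delta,d))$. If $\delta_0\ne d$, the first pole on the right, $s_0=\min(\delta,d)$, is simple and separated from the others. Shifting the contour past it gives $H_d(x)=bx^{s_0}+O(x^{s_0+\varepsilon})$ as $x\to0$, for some $\varepsilon>0$, where $b$ is positive and continuous in the parameters.

If $\delta_0=d$, write $M_d(s)=B(s)/((s-\delta)(s-d))$, where $B$ is analytic near $s=d$ and positive there for real $s$. Shift the contour to $\re s=d+1/2$. The residues add up to a divided difference of $B(s)x^s$. Hence, for some $\xi$ between $\delta$ and $d$,
\[
H_d(x)=x^\xi\big(B(\xi)\log(1/x)-B'(\xi)\big)+O(x^{d+1/2}).
\]
This proves the first claim.

Shifting the contour to the left gives, as $x\to\infty$,
\[
H_d(x)=\frac{\delta\,\Gamma(1+\lambda)\chi_d(-\alpha)}{\Gamma(1-\alpha/2)}\,x^{-\alpha}+O(x^{-\alpha_0-\delta_0/2}).
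\]
If $\alpha_0<2$, then $H_d$ is positive on a fixed half-line $[x_1,\infty)$ for all nearby parameters. Joint continuity on $[x_0,x_1]$ gives the second claim.
\end{proof}

The next lemma writes the Dagum function as a scale mixture of the truncated powers $(1-r^\alpha)_+$, which belong to the family in Kuttner's problem \cite{GKR}. For $d<\delta$, let $V>0$ satisfy $\mathbb P(V>v)=(1+v^\delta)^{-1-\lambda}$, and put
\[
F_\alpha(x)=\sqrt{\pi/2}\int_0^xt^{\alpha+d/2-1}J_{d/2}(t)\dd t,\qquad W(z)=\E F_\alpha(zV).
\]

\begin{lemma}\label{mix}
For $d<\delta$, we have $\widehat\D_{\lambda,\delta}(z)=\alpha\sqrt{2/\pi}\,(2\pi)^{-d/2}z^{-d-\alpha}W(z)$. If $\delta\to\infty$ and $\alpha\to\alpha_0\in[0,\infty)$, then $z^{-d-\alpha}W(z)\to z^{-d-\alpha_0}F_{\alpha_0}(z)$ uniformly in $z>0$. The limit function has a positive limit as $z\to0$.
\end{lemma}

\begin{proof}
Write $\D_{\lambda,\delta}(\|\cdot\|)$ as a mixture of indicators of balls of radius $r$, with weight \eqref{der}. Such an indicator has Fourier transform $(2\pi)^{-d/2}r^dj(rz)$, where $j(x)=x^{-d/2}J_{d/2}(x)$ is bounded and $j(0)>0$. On the other hand, Fubini's theorem gives
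\[
z^{-d-\alpha}W(z)=\sqrt{\pi/2}\int_0^\infty r^{\alpha+d-1}(1+r^\delta)^{-1-\lambda}j(rz)\dd r .
\]
This proves the identity. The weight in the last integral converges in $L^1$ to $r^{\alpha_0+d-1}\mathbf 1_{(0,1)}(r)$, which proves the rest.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
\emph{Step 1: a pair with $\alpha>0$ is permissible if and only if it lies in $\mathcal P_d$ and $H_d\ge0$.} For $d<\infty$ this follows from \eqref{FT}. For $d=\infty$ and $\delta<4$, equations \eqref{H} and \eqref{inv} give
\[
\Gamma(\lambda)\D_{\lambda,\delta}(r)=\int_0^\infty e^{-r^2x^2}H_\infty(x)\frac{\dd x}x ,
\]
and the claim follows from uniqueness of Laplace transforms.

Suppose that $\delta\ge4$ and $\D_{\lambda,\delta}\in\Phi_\infty$. Then $G(x)=x^{\beta\lambda-1}(1+x^\beta)^{-1-\lambda}$, a positive multiple of $-\D_{\lambda,\beta}'(x)$, is completely monotonic. So $G$ extends holomorphically to $\re x>0$, with $|G(x)|\le G(\re x)$. For $\beta>2$ this is impossible, because $G$ is unbounded near $e^{i\pi/\beta}$. For $\beta=2$ it is impossible because $|G(\varepsilon+i)|\asymp\varepsilon^{-1-\lambda}$, while $G(\varepsilon)\asymp\varepsilon^{2\lambda-1}$, as $\varepsilon\downarrow0$.

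\emph{Step 2: the cases $\delta\le2$ and $\alpha\ge2$.} The pair $(2,2)$ gives $(1+r^2)^{-1}\in\Phi_\infty$. By Lemma \ref{comp}, all of $(0,2]^2$ is permissible. Now suppose that $\D_{\lambda,\delta}(r)=\E\cos rY$ for a random variable $Y$. If $\alpha>2$, then $\E(1-\cos rY)=o(r^2)$. If $\alpha=2<\delta$, then $\D_{\lambda,\delta}(r)=1-r^2+o(r^4)$, so
\[
2\E(1-\cos rY)^2=3-4\D_{\lambda,\delta}(r)+\D_{\lambda,\delta}(2r)=o(r^4).
\]
In both cases Fatou's lemma gives $Y=0$ almost surely, which is absurd. These pairs are therefore not permissible in any dimension.

\emph{Step 3: the curve.} Let $\alpha_d(\delta)$ be the supremum of the permissible $\alpha$, or $0$ if there are none. The permissible set is closed in $(0,\infty)^2$. By Lemma \ref{comp}, it is preserved when either parameter is decreased. This gives \eqref{iff} and shows that $\alpha_d$ is nonincreasing and upper semicontinuous. By Step 2, $\alpha_d=2$ on $(0,2]$ and $\alpha_d<2$ on $(2,\infty)$. If $0<\alpha<\alpha_d(\delta)$, then $H_d>0$ by Lemma \ref{comp}, and all nearby pairs are permissible by Lemma \ref{open}. Hence $\alpha_d$ is also lower semicontinuous.

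Put $\delta_d=\sup\{\delta:\alpha_d(\delta)>0\}$ and let $2<\delta<\delta_d$. At $\alpha=\alpha_d(\delta)$ the function $H_d$ has a zero, since otherwise Lemma \ref{open} would allow a larger $\alpha$. It is strictly positive for smaller $\alpha$ and takes negative values for larger $\alpha$. This proves part 2. If $\alpha_d(\delta')=\alpha_d(\delta)$ for some $\delta'>\delta$, then Lemma \ref{comp} would exclude that zero. This proves part 1.

\emph{Step 4: the endpoints.} The last assertion of Lemma \ref{comp}, together with Lemma \ref{open} and Step 1, gives $\delta_\infty=4$ and $\delta_d>4$ for $d<\infty$. The sequence $\delta_d$ is nonincreasing because the classes $\Phi_d$ are nested.

If $\delta_4=\infty$, choose permissible pairs in dimension four with $\delta\to\infty$ and $\alpha\to0$. Lemma \ref{mix} then gives
\[
\int_0^xtJ_2(t)\dd t=2-2J_0(x)-xJ_1(x)\ge0\qquad\text{for all }x>0 .
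\]
This is false, because $xJ_1(x)$ is unbounded above. So $\delta_4<\infty$.

Suppose that $4<\delta<\delta_d$ for all finite $d$. Then $H_d(\cdot;0,\delta)>0$ by Lemma \ref{comp}, so $|M_d(\frac12+iy;0,\delta)|\le M_d(\frac12;0,\delta)$ for all real $y$. Since $|\chi_d(\frac12+iy)|/\chi_d(\frac12)\to1$ as $d\to\infty$, the same inequality holds for $M_\infty$. But $|M_\infty(\frac12+iy;0,\delta)|$ grows exponentially when $\delta>4$. Hence $\delta_d\to4$.

Finally, $\delta_d=\infty$ for $d\le3$ follows from part 2 of Theorem \ref{t4}. Its proof uses nothing from the present theorem except \eqref{iff}.
\end{proof}

The following lemma is the main step towards Theorem \ref{t3}.

\begin{lemma}\label{key}
Let $1<\beta<2$ and $\lambda>0$. Suppose that $g>0$ on $(0,\tau)$ and $g(\tau)=g'(\tau)=0$. Then $g>0$ on $(\tau,\infty)$ and $g''(\tau)>0$.
\end{lemma}

\begin{proof}
Let $*$ denote convolution on $[0,\infty)$, and let $I^a$ be convolution with $t^{a-1}/\Gamma(a)$, so that $I^aI^b=I^{a+b}$. We have $g(0)=g'(0)=0$, the function $g''$ is locally integrable, and $\nu(t)=\beta\lambda g(t)/t$ is continuous on $[0,\infty)$. The coefficients $c_n=(-1)^n(\lambda+1)_n/n!$ satisfy $c_{n+1}+c_n+\lambda c_n/(n+1)=0$. Working term by term in \eqref{g}, we obtain
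\begin{equation}\label{eq1}
I^{2-\beta}g''+g+I^1\nu=1\qquad\text{on }(0,\infty).
\end{equation}

Put $y(t)=g(\tau+t)$ and
\[
R(t)=\frac1{\Gamma(2-\beta)}\int_0^\tau g''(u)(\tau+t-u)^{1-\beta}\dd u,\qquad t\ge0 .
\]
Then $R$ is continuous on $[0,\infty)$ and $(I^{2-\beta}g'')(\tau+t)=(I^{2-\beta}y'')(t)+R(t)$. Since $g$ and $g'$ vanish at both $0$ and $\tau$, two integrations by parts give
\[
R(t)=\frac{\beta(\beta-1)}{\Gamma(2-\beta)}\int_0^\tau g(u)(\tau+t-u)^{-1-\beta}\dd u,\qquad t>0 .
\]
Hence $p=-R'$ is strictly positive and decreasing on $(0,\infty)$. It is integrable at the origin, with $I^1p=R(0)-R$.

Subtract \eqref{eq1} at $\tau$ from \eqref{eq1} at $\tau+t$. The result is
\[
I^{2-\beta}y''+y=I^1q,\qquad\text{where}\quad q(t)=p(t)-\frac{\beta\lambda\,y(t)}{\tau+t}.
\]
Applying $I^\beta$ and using $y(0)=y'(0)=0$, we get
\begin{equation}\label{eq2}
y+I^\beta y=I^{\beta+1}q .
\end{equation}
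Let $\mu$ be the locally integrable solution of the Volterra equation $\mu-\nu*\mu=q$. Apply $I^\beta$ to \eqref{eq1} and convolve with $\mu$. This gives
\[
g*\mu+I^\beta(g*\mu)=I^{\beta+1}(\mu-\nu*\mu)=I^{\beta+1}q .
\]
So $g*\mu$ also solves the Volterra equation \eqref{eq2}, and by uniqueness $y=g*\mu$. Substituting this into $\mu=q+\nu*\mu$, we find
\begin{equation}\label{eq3}
\mu(t)=p(t)+\beta\lambda\int_0^tg(u)\Big(\frac1u-\frac1{\tau+t}\Big)\mu(t-u)\dd u .
\end{equation}

Suppose that $g\ge0$ on $[0,T]$. Then the kernel in \eqref{eq3} is bounded and nonnegative for $0<u\le t\le T$. The Neumann series of \eqref{eq3} converges to $\mu$ in $L^1(0,T)$ and has nonnegative terms, so $\mu\ge p$ almost everywhere on $(0,T)$. Consequently,
\begin{equation}\label{eq4}
g(\tau+t)=(g*\mu)(t)\ge(g*p)(t)>0,\qquad 0<t\le T,
\end{equation}
and $g\ge0$ on $[0,T+\tau]$. Starting from $T=\tau$ and iterating proves that $g>0$ on $(\tau,\infty)$.

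For small $t$, \eqref{eq4} gives $g(\tau+t)\ge p(\tau)\int_0^tg\ge Ct^{\beta+1}$ with $C>0$. Since $\beta+1<3$, we must have $g''(\tau)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\lambda\ge0$ and $\delta<4$. In \eqref{H} with $d=\infty$, move the contour to $\re s=N=(n+\frac12)\delta$. As in the proof of Theorem \ref{t1}, inequality \eqref{gam} bounds the integrand there by
\[
C(N+|y|)^\lambda\,e^{-\pi|y|(1/\delta-1/4)}\,x^N/\Gamma(1+N/2).
\]
Letting $n\to\infty$ and summing the residues at the multiples of $\delta$, we obtain
\begin{equation}\label{Hg}
H_\infty(x;\alpha,\delta)=\delta\,\Gamma(1+\lambda)\,g(x^2;\beta,\lambda).
\end{equation}

Let $2<\delta<4$. By Theorem \ref{t2}, $\lambda=\alpha_\infty(\delta)/\delta$ is the only positive value for which $g$ is nonnegative and has a positive zero. For this value, the smallest positive zero satisfies \eqref{touch}. Conversely, if \eqref{touch} holds, then $g\ge0$ by Lemma \ref{key}, and so $\lambda=\alpha_\infty(\delta)/\delta$. Together with the other conclusions of Lemma \ref{key}, this proves parts 1 and 2.

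For part 3, write $g_0=g(\cdot;\beta,0)$. For $x>1$, termwise integration shows that $g$ has Laplace transform $x^{-\beta-1}(1+x^{-\beta})^{-\lambda-1}$, and that $\beta g_0(t)/t$ has Laplace transform $\log(1+x^{-\beta})$. Hence
\begin{equation}\label{dl}
\partial_\lambda g(t)=-\beta\int_0^tg(t-u)\,\frac{g_0(u)}u\dd u .
\end{equation}
Consider either a solution of \eqref{touch} with $1<\beta<2$, or the point $(\tau,\beta,\lambda)=(2\pi,2,0)$, where $g=g_0=1-\cos t$. In the first case, $g_0>0$ by Lemma \ref{comp} and \eqref{Hg}. So in both cases $\partial_\lambda g(\tau)<0$, $g'(\tau)=0$ and $g''(\tau)>0$. The Jacobian of $(g,g')$ with respect to $(t,\lambda)$ is therefore invertible. The implicit function theorem gives a local solution $(t(\beta),\lambda(\beta))$ of $g=g'=0$ that is analytic in $\beta$.

For nearby $\beta$, the point $t(\beta)$ is still the smallest positive zero. Indeed, $g''$ stays positive on a fixed interval $[\tau-\varepsilon,\tau+\varepsilon]$, and the jointly continuous function $t^{-\beta}g(t)$ stays positive on $[0,\tau-\varepsilon]$. By part 1, the local solution equals $(\tau(2\beta),\lambda_*(2\beta))$ whenever $1<\beta<2$ and $\lambda(\beta)>0$. This proves analyticity on $(2,4)$.

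It remains to compute $\lambda'(\beta)$ at $\beta=2$. Put $A=\int_0^{2\pi}(1-\cos t)^2t^{-1}\dd t$. At $(2\pi,2,0)$, equation \eqref{dl} gives $\partial_\lambda g=-2A$. The Laplace transform of $\partial_\beta g$ at $(\beta,\lambda)=(2,0)$ is
\[
-\frac{x\log x}{(1+x^2)^2}=\frac{-\log x}{x}\cdot\frac{x^2}{(1+x^2)^2}.
\]
The two factors are the transforms of $\log t+\gamma_E$ and $(\frac12t\sin t)'$, where $\gamma_E$ is Euler's constant. Integrating by parts in their convolution gives
\[
\partial_\beta g(2\pi)=\int_0^{2\pi}\frac{u\sin u}{2(2\pi-u)}\dd u=-\pi\Si(2\pi).
\]
Thus $\lambda'(2)=-\pi\Si(2\pi)/(2A)<0$. In particular $\lambda(\beta)>0$ for $\beta$ slightly below $2$, so this local solution continues $(\tau,\lambda_*)$ through $\delta=4$. The expansion follows from $\alpha_\infty(\delta)=\delta\lambda(\delta/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
\emph{Part 1.} Put $h=H_d(\cdot;2,2)$. Since $M_d(s;2,2)=\Gamma(1-s/2)\chi_d(s)$, we have
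\[
h(x)=4(x/2)^{1+d/2}K_{d/2-1}(x)\quad(d<\infty),\qquad h(x)=2x^2e^{-x^2}\quad(d=\infty).
\]
Let $L=|\log\varepsilon|$ if $d<\infty$, and $L=|\log\varepsilon|^{1/2}$ if $d=\infty$. Then, for fixed $u>0$,
\begin{equation}\label{h}
h(uL)=o(\varepsilon L^{-4})\quad\text{if }u>1,\qquad \varepsilon^{-1}\min_{[1,uL]}h\to\infty\quad\text{if }u<1 .
\end{equation}
Let $C_d=2\chi_d(-4)/\chi_d(-2)$. This equals $4(d+2)$ if $d<\infty$, and $2$ if $d=\infty$. Fix $b>0$ and take $\delta=2+\varepsilon$ and $\alpha=2-\eta$, with $\eta=bC_d\varepsilon L^{-2}$.

Move the contour in \eqref{H} to $\re s=-5$. It crosses the poles $-\alpha$ and $-\alpha-\delta$, which contribute $A_0x^{-\alpha}+A_1x^{-\alpha-\delta}$, where
\[
A_0=\frac{\delta\,\Gamma(1+\lambda)\chi_d(-\alpha)}{\Gamma(\eta/2)}\sim\chi_d(-2)\,\eta,\qquad
A_1=-\frac{\delta\,\Gamma(2+\lambda)\chi_d(-\alpha-\delta)}{\Gamma(-1-(\varepsilon-\eta)/2)}\sim-2\chi_d(-4)\,\varepsilon .
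\]
At $(\alpha,\delta)=(2,2)$ both contributions vanish, so the remaining integral equals $h(x)$ there. By analyticity in the parameters, that integral is $h(x)+O(\varepsilon x^{-5})$. Thus, uniformly for $x\ge1$,
\[
H_d(x)=h(x)+2\chi_d(-4)\,\varepsilon x^{-\alpha}\Big[\frac{b+o(1)}{L^2}-\frac{1+o(1)}{x^\delta}+O(x^{-3})\Big].
\]

If $b<1$, choose $1<u<b^{-1/2}$. At $x=uL$ the bracket is $(b-u^{-2}+o(1))L^{-2}$, so \eqref{h} gives $H_d(uL)<0$ for small $\varepsilon$.

If $b>1$, choose $b^{-1/2}<u<1$ and let $\varepsilon$ be small. For $x\ge uL$ the bracket is positive. On $[1,uL]$ we have $H_d=h+O(\varepsilon)>0$ by \eqref{h}. On $(0,1]$, positivity follows from the first claim of Lemma \ref{open} at $(2,2)$ and from joint continuity. So the pair is permissible. By \eqref{iff}, $2-\alpha_d(2+\varepsilon)\sim C_d\varepsilon L^{-2}$.

\medskip
\emph{Estimates for large $\delta$.} Let $d\le3$ and $\alpha=(3-d)/2+\theta$, where $\delta\to\infty$ and $\theta\to0$ through positive values. Put
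\[
\omega=\frac{(d-1)\pi}4,\qquad \kappa_d=\sqrt\pi\,\frac{\Gamma((d+3)/4)}{\Gamma((d+1)/4)},\qquad \psi(z)=\E\big[V^\theta e^{izV}\big].
\]
Thus $\kappa_1=1$, $\kappa_2=\sqrt\pi\,\Gamma(\frac54)/\Gamma(\frac34)\approx1.311$ and $\kappa_3=\pi/2$.

The variable $X=\delta\log V$ has density $(1+\lambda)e^x(1+e^x)^{-2-\lambda}$. For $\lambda\le1$ this is at most $2e^{-|x|}$. As $\lambda=\alpha/\delta\to0$, it converges to the logistic density, which has mean $0$, variance $\pi^2/3$ and characteristic function $\pi w/\sinh\pi w$. By dominated convergence, $\E V^a\to1$ uniformly for bounded $a$, and
\begin{equation}\label{p1}
e^{-iz}\psi(z)\to\frac{\pi w}{\sinh\pi w}\qquad\text{if }z/\delta\to w\in[0,\infty).
\end{equation}
The density of $V$ multiplied by $v^\theta$ is $(1+\lambda)\delta v^{\theta+\delta-1}(1+v^\delta)^{-2-\lambda}$. This function is unimodal, vanishes at $0$ and $\infty$, and is at most $2\delta$. Integration by parts gives $|\psi(z)|\le4\delta/z$. Combining this with $|\psi|\le\psi(0)\to1$ and \eqref{p1}, we get
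\begin{equation}\label{p2}
\sup_{z>0}\,(z/\delta)^\theta|\psi(z)|\le1+o(1),\qquad
\limsup\,(z/\delta)^\theta|\psi(z)|<1\quad\text{if }\liminf z/\delta>0 .
\end{equation}

Next, integration by parts gives
\[
\int_0^xt^{\theta+1/2}J_{d/2}(t)\dd t=-x^{\theta+1/2}J_{d/2-1}(x)+\Big(\theta+\frac{d-1}2\Big)\int_0^xt^{\theta-1/2}J_{d/2-1}(t)\dd t .
\]
We use the large-argument expansion of Bessel functions and the formula \cite[(10.22.43)]{DLMF}
\[
\int_0^\infty t^aJ_n(t)\dd t=2^a\,\frac{\Gamma((n+a+1)/2)}{\Gamma((n-a+1)/2)},\qquad -n-1<a<\tfrac12 .
\]
They yield, uniformly for $0<\theta\le1/2$ and $x\ge1$,
\[
F_\alpha(x)=2^\theta\sqrt\pi\,\frac{\Gamma((d+3)/4+\theta/2)}{\Gamma((d+1)/4-\theta/2)}-x^\theta\cos(x-\omega)+O(x^{-1/2}).
\]
The same estimate is trivial for $x\le1$. Taking expectations,
\begin{equation}\label{W}
W(z)=\kappa_d+o(1)-z^\theta\re\big(e^{-i\omega}\psi(z)\big)+O(z^{-1/2}),
\end{equation}
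where the $o(1)$ term does not depend on $z$ and the $O$ term is uniform in $\delta$.

\medskip
\emph{Part 2 for $d=2,3$.} We first recall Makai's argument \cite{Makai52} that $F_{(3-d)/2}>0$. The function $u(t)=\sqrt t\,J_{d/2}(t)$ vanishes at $0$ and solves $u''+qu=0$, where $q(t)=1-(d^2-1)/(4t^2)$ is strictly increasing. Let $t_0$ be a positive zero of $u$. Differentiating the Wronskian shows that $|u(t_0-t)|/|u(t_0+t)|$ increases strictly from $1$ for as long as both arches adjacent to $t_0$ last. So each arch, reflected at its left endpoint, lies under the preceding one. The areas of the arches therefore decrease strictly, and $\int_0^xu>0$ for all $x>0$.

Take $\theta=b/\log\delta$ with $b>0$ fixed, so that $\delta^\theta=e^b$. Suppose that $e^b<\kappa_d$. By \eqref{p2} and \eqref{W}, there is a fixed $z_0$ such that $W>0$ on $[z_0,\infty)$ for large $\delta$. By Lemma \ref{mix}, also $W>0$ on $(0,z_0]$ for large $\delta$. So the pair is permissible.

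Suppose instead that $e^b>\kappa_d$. Choose $z\in\omega+2\pi\mathbb Z$ with $z\sim\delta/\log\delta$. Then $z^\theta\to e^b$, and \eqref{p1} and \eqref{W} give $W(z)\to\kappa_d-e^b<0$. By \eqref{iff}, it follows that $(\alpha_d(\delta)-(3-d)/2)\log\delta\to\log\kappa_d$.

\medskip
\emph{Part 2 for $d=1$.} Take $\theta=b/\delta^2$ with $b>0$ fixed, and put $b_*=2\pi^4/(3\Cin(2\pi))$. Here $F_\alpha(x)=\int_0^xt^\theta\sin t\dd t$. Integration by parts gives
\begin{equation}\label{W1}
z^{-\theta}W(z)=\E\big[V^\theta(1-\cos zV)\big]-\theta\,\E\Big[V^\theta\int_0^1u^{\theta-1}(1-\cos zVu)\dd u\Big].
\end{equation}
By dominated convergence, $\delta^2W(2\pi)\to2\pi^4/3-b\Cin(2\pi)$. So for $b>b_*$ the pair is not permissible when $\delta$ is large.

Now let $b<b_*$, and suppose that $W(z)\le0$ along a sequence of pairs $(z,\delta)$ with $\delta\to\infty$. The limit in Lemma \ref{mix} is $(1-\cos z)/z^2$. Passing to a subsequence, we may thus assume that either $z\to2\pi k$ for an integer $k\ge1$, or $z\to\infty$. In the second case, \eqref{W} and $\delta^\theta\to1$ give $\liminf(z/\delta)^\theta|\psi(z)|\ge1$, so $z/\delta\to0$ by \eqref{p2}. Hence $z/\delta\to0$ in both cases.

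Let $V'$ be an independent copy of $V$. Then
\[
\E\big[V^\theta(1-\cos zV)\big]\ge\psi(0)-|\psi(z)|\ge\frac{\psi(0)^2-|\psi(z)|^2}{2\psi(0)}
=\frac{\E\big[(VV')^\theta(1-\cos z(V-V'))\big]}{2\psi(0)} .
\]
By Fatou's lemma, the right side multiplied by $(\delta/z)^2$ has lower limit at least $\frac14\cdot\frac{2\pi^2}3=\frac{\pi^2}6$. The inner integral in \eqref{W1} is at most $\Cin(zV)\le\Cin(z)+2|\log V|$. So $W(z)\le0$ implies
\[
\frac{\pi^2}6\le b\,\lim\frac{\Cin(z)}{z^2}\le b\,\frac{\Cin(2\pi)}{4\pi^2}.
\]
The last inequality holds because the limit is $0$ if $z\to\infty$, and because $1-\cos kt\le k^2(1-\cos t)$ gives $\Cin(2\pi k)\le k^2\Cin(2\pi)$. This contradicts $b<b_*$. Hence $\delta^2(\alpha_1(\delta)-1)\to b_*$.

\medskip
\emph{Part 3.} Let $d\in\{2,3\}$ and $\alpha=\alpha_d(\delta)$. By part 2, $\theta>0$ for large $\delta$, $\theta\to0$ and $\delta^\theta\to\kappa_d$. By Theorem \ref{t2}, $W$ is nonnegative and has a zero.

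Take any sequence of zeros $z$ with $\delta\to\infty$. Lemma \ref{mix} and $F_{(3-d)/2}>0$ show that $z\to\infty$. Then \eqref{W} gives $(z/\delta)^\theta\re(e^{-i\omega}\psi(z))\to1$. It follows from \eqref{p2} that $z/\delta\to0$, and then from \eqref{p1} that $\cos(z-\omega)\to1$. Since $F_\alpha''(x)=x^\theta\cos(x-\omega)+O(x^{-1/2})$ and $W''(z)=\E[V^2F_\alpha''(zV)]$, we also have $z^{-\theta}W''(z)\to1$. Thus, for all large $\delta$, every zero of $W$ satisfies
\begin{equation}\label{zeros}
z>2\pi,\qquad\cos(z-\omega)>0,\qquad W''(z)>0,
\end{equation}
and the smallest zero tends to infinity with $\delta$.

Suppose that $\alpha_d$ is analytic on $(a,\infty)$. Increase $a$ so that \eqref{zeros} holds there. By \eqref{FT} and Lemma \ref{mix}, $W$ is then an analytic function of $(z,\delta)\in(0,\infty)\times(a,\infty)$. Let $Z$ be its zero set, and let $Z'$ be the set of non-isolated points of $Z$. The set $Z'$ is relatively closed. It is nonempty because $Z$ is uncountable.

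Since $W\ge0$, we have $Z\subset\{\partial_zW=0\}$. By \eqref{zeros}, the latter set is an analytic graph over $\delta$ near each point of $Z$. By the identity theorem, $W$ vanishes on the whole of this local graph at each point of $Z'$.

Choose an interval $I=\{z:|z-\omega-2\pi k|\le\pi/2\}$, $k\in\mathbb Z$, such that $Z'$ meets $I\times(a,\infty)$. By \eqref{zeros}, $I\subset(0,\infty)$ and the endpoints of $I$ are never zeros. The projection of $Z'\cap(I\times(a,\infty))$ on the $\delta$-axis is therefore open. It is also closed in $(a,\infty)$, because $I$ is compact. So $W$ has a zero in $I$ for every $\delta>a$. This contradicts the fact that the smallest zero tends to infinity.
\end{proof}

\end{document}
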